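\documentclass[11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{pgfplots}
\usepackage[boxed,linesnumbered,noend,noline]{algorithm2e}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand\eps{\varepsilon}
\newcommand\Erw{\mathbb{E}}
\newcommand\pr{\mathbb{P}}
\newcommand\SIGMA{\boldsymbol{\sigma}}
\newcommand\CERT{\texttt{CERT}}
\newcommand\ASPIV{\texttt{ASPIV}}
\newcommand\COMP{\texttt{COMP}}
\newcommand\minf{m_{\mathrm{inf}}}
\newcommand\mMT{m_{\mathrm{MT}}}
\newcommand\mone{m_{\text{one-stage}}}
\newcommand\mzero{m_{\mathrm{zero}}}

\begin{document}

\title{Optimal zero-error group testing in two stages}
\author{Claude}
\date{Autonomous unpublished manuscript}

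\begin{abstract}
In group testing, pooled tests are used to find $k\sim n^\theta$ infected individuals among $n$, where $0<\theta<1$. Two stages of tests reach the counting bound if the answer may be wrong with vanishing probability [Scarlett 2018, Hahn-Klimroth \& Loick 2019]. We ask how many tests two stages take when $k$ is known and the answer must never be wrong. We prove that the optimal expected number of tests is asymptotically
$$\max\left\{\frac{1-\theta}{\ln 2},\ \frac{\min\{\theta/2,\,1-\theta\}}{\ln^2 2}\right\}n^\theta\ln n,$$
and we attain it by a polynomial-time algorithm. Thus, a zero-error algorithm can reach the counting bound in two stages if and only if $\theta\le 2\ln2/(1+2\ln2)\approx0.58$. The bound of [M\'ezard \& Toninelli 2011], which is optimal for independent infections, can be beaten if and only if $\theta<2/3$.
\end{abstract}

\maketitle

\section{Introduction}

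\subsection{Background and motivation}
Group testing began in 1943 with a two-stage procedure of Dorfman \cite{Dorfman}. Samples are pooled, the test of a pool is positive exactly if the pool contains an infected individual, and the members of positive pools are then tested one by one. The number of tests that this procedure spends is random, but its diagnosis is always correct. We call a procedure with the latter property \emph{zero-error}.

Suppose that $k\sim n^\theta$ out of $n$ individuals are infected, where $\theta\in(0,1)$ is fixed. Since a test yields at most one bit, no procedure gets by with asymptotically fewer than
$$\minf=\frac{1-\theta}{\ln2}\,n^\theta\ln n\sim\log_2\binom nk$$
tests. Berger and Levenshtein \cite{BL} studied how close zero-error two-stage procedures come to this counting bound when every individual is infected independently with probability $k/n$. In that model M\'ezard and Toninelli \cite{MT} proved that asymptotically
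$$\mMT=\frac{1-\theta}{\ln^22}\,n^\theta\ln n$$
tests are needed on average, about $44\%$ more than $\minf$. On the other hand, Scarlett \cite{Scarlett} showed that two stages with $(1+o(1))\minf$ tests identify the infected individuals with high probability. Hahn-Klimroth and Loick \cite{HL} achieved this with a polynomial-time algorithm called \ASPIV.

The explanation given in \cite{HL} for the gain over $\mMT$ is that the first stage can classify most of the healthy individuals that appear in positive tests only. However, the two results also differ in their assumptions. \ASPIV\ is allowed to err occasionally, and it is analysed with the number of infected individuals fixed rather than binomial. This raises the following question.
\begin{quote}
\emph{In the model of \cite{HL}, where $k$ is known, does the gain over $\mMT$ survive if the algorithm must never err?}
\end{quote}
We show that all of it, some of it or none of it survives, depending on $\theta$. The sharp threshold is
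\begin{equation}\label{eq_mzero}
\mzero=n^\theta\ln n\cdot
\begin{cases}
(1-\theta)/\ln2&\text{if }\theta\le\theta_0,\\
\theta/(2\ln^22)&\text{if }\theta_0\le\theta\le2/3,\\
(1-\theta)/\ln^22&\text{if }\theta\ge2/3,
\end{cases}
\qquad\text{where }\theta_0=\frac{2\ln2}{1+2\ln2}\approx0.58.
\end{equation}
Figure~\ref{fig_bounds} displays the three phases.

\begin{figure}
\centering
\begin{tikzpicture}[scale=0.85]
\begin{axis}[axis lines=left,xlabel={$\theta$},
 xtick={0,0.4094,0.5809,0.6667,1},
 xticklabels={$0$,$\frac{\ln2}{1+\ln2}$,$\theta_0$,$\frac23$,$1$},
 ytick={1.4427,2.0814},yticklabels={$\ln^{-1}2$,$\ln^{-2}2$},
 xmin=0,xmax=1.05,ymin=0,ymax=2.3,height=7.5cm,width=15cm,
 legend style={at={(axis cs:0.5,1.5)},anchor=south}]
\fill[red!12] (axis cs:0.5809,0.6046)--(axis cs:0.6667,0.6938)--(axis cs:1,0)--cycle;
\addplot[black,ultra thick] coordinates {(0,1.4427) (0.5809,0.6046) (0.6667,0.6938) (1,0)};
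\addlegendentry{$\mzero$}
\addplot[blue,thick,dashed] coordinates {(0,1.4427) (1,0)};
\addlegendentry{$\minf$}
\addplot[gray,thick,dashed] coordinates {(0,2.0814) (1,0)};
\addlegendentry{$\mMT$}
\addplot[red,thick,dotted] coordinates {(0,1.4427) (0.4094,0.8521) (1,2.0814)};
\addlegendentry{$\mone$}
\end{axis}
\end{tikzpicture}
\caption{The thresholds in units of $n^\theta\ln n$. The solid line is the zero-error two-stage threshold determined in this paper. In the shaded region two stages suffice for recovery with high probability, whereas zero-error recovery takes three.}\label{fig_bounds}
\end{figure}

The formula has a simple explanation. Write
$$m(\gamma)=\frac{\gamma}{\ln^22}\,n^\theta\ln n,\qquad\text{so that}\qquad \minf=m\big((1-\theta)\ln2\big),\quad\mMT=m(1-\theta).$$
After a first stage of $m(\gamma)$ tests, about $n^{1-\gamma}$ individuals are \emph{disguised}, meaning that their status has no effect on any result. About $d=n^{\theta-\gamma}$ of them are infected. A second stage that may err finds these with $O(d\ln n)$ tests. A zero-error second stage must work for every placement of them, which costs about $\min\{d^2,n^{1-\gamma}\}$ tests. This is affordable once $\gamma$ exceeds $\min\{\theta/2,1-\theta\}$.

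To turn this into an algorithm, a good estimate of the infected set is not enough. The first stage has to \emph{prove} that the estimate misses few infected individuals, whichever configuration produced the results. Our main ingredient is a test design for which such a certificate, of nearly optimal quality, can be computed in polynomial time. We call the resulting algorithm \CERT.

\subsection{Results and notation}
Let $V=\{x_1,\dots,x_n\}$ be the population. We identify a configuration with its set of infected individuals, and the ground truth $\SIGMA$ is a uniformly random subset of $V$ of size $k$. A \emph{design} $G$ is a list of subsets of $V$, its tests. A test is positive under $S\subseteq V$ if it meets $S$.

A \emph{two-stage algorithm} knows $n$ and $k$ and may be randomised. It chooses a design $G^{(1)}$, observes the results, chooses a design $G^{(2)}$, observes those results and outputs a set. We write $m^{(1)},m^{(2)}$ for the numbers of tests. The pools of both stages are unrestricted, and $m^{(2)}$ may depend on the results of the first stage. The algorithm is \emph{zero-error} if its output is correct for every configuration of size $k$ and every outcome of its random choices. Three-stage algorithms are defined analogously.

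Probabilities and expectations refer to $\SIGMA$ and the choices of the algorithm, and w.h.p.\ means with probability $1-o(1)$. Parameters such as $\theta,\eps,\gamma,\eta$ are fixed, and $n$ is assumed large. Implied constants and the degrees of polynomial running times may depend on the fixed parameters.

\begin{theorem}\label{thm_upper}
For all $0<\theta<1$ and $\eps>0$ there is a polynomial-time zero-error two-stage algorithm with $m^{(1)}\le(1+\eps)\mzero$ and $\Erw[m^{(2)}]=O(k)$. In particular, it conducts at most $(1+2\eps)\mzero$ tests, both in expectation and w.h.p.
\end{theorem}

\begin{theorem}\label{thm_lower}
For all $0<\theta<1$ and $\eps>0$, every zero-error two-stage algorithm, efficient or not, conducts at least $(1-\eps)\mzero$ tests w.h.p.
\end{theorem}

For $\theta>\theta_0$ there is a gap between $\minf$ and $\mzero$. If the size of the first stage lies inside this gap, the total cost rises by a power of $n$. We determine this power. Let
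$$\beta(\gamma)=\min\{2(\theta-\gamma),\,1-\gamma\}.$$

\begin{theorem}\label{thm_tradeoff}
Let $(1-\theta)\ln2<\gamma<\min\{\theta/2,1-\theta\}$ and $\eta>0$. Every zero-error two-stage algorithm with $m^{(1)}\le m(\gamma)$ has $m^{(2)}\ge n^{\beta(\gamma)-\eta}$ w.h.p. There is such an algorithm that runs in polynomial time and has $\Erw[m^{(2)}]\le n^{\beta(\gamma)+\eta}$.
\end{theorem}

Next we ask how precisely $k$ has to be known. An algorithm is \emph{zero-error with slack $u$} if it is always correct on all configurations of size at most $k+u$. Its cost is still measured on $\SIGMA$. The critical slack turns out to be $k^{1/2+o(1)}$.

\begin{theorem}\label{thm_slack}
Consider zero-error algorithms with slack $u=\lfloor n^\alpha\rfloor$, where $0<\alpha<1$. If $\alpha<\theta/2$, then Theorems~\ref{thm_upper} and~\ref{thm_lower} hold unchanged. If $\alpha>\theta/2$ and $\theta\ge1/2$, then they hold with $\mMT$ in place of $\mzero$.
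\end{theorem}

Finally, one more stage closes the gap.

\begin{theorem}\label{thm_three}
For all $0<\theta<1$ and $\eps>0$ there is a polynomial-time zero-error three-stage algorithm that conducts at most $(1+\eps)\minf$ tests in expectation.
\end{theorem}

\subsection{Related work}
Recovery w.h.p.\ is well understood. Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick \cite{CGHL} showed that the threshold for one stage is $\mone=\max\{\minf,m(\theta)\}$, and for two stages it is $\minf$ \cite{CGHL,HL,Scarlett}. For this criterion it makes no difference whether $k$ is fixed or infections are independent \cite{AJS}.

Zero-error recovery with a random number of tests is surveyed in \cite[Chapter~5]{AJS}. For independent infections, the lower bound $\mMT$ of \cite{MT} holds for all $\theta$ and is matched there for $\theta>1/2$. Aldridge \cite{AldridgeTwo} treats constant infection probabilities. In that model every configuration is possible, so the second stage can do no better than to test the undetermined individuals separately. The lower bound of \cite{MT} rests on this fact and does not apply when $k$ is known. Damaschke and Muhammad \cite{DM} reach $\minf$ with zero error in four stages for all $k=o(n)$; see \cite[Theorem~5.4]{AJS}.

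For two stages and known $k$ we are not aware of an earlier asymptotic lower bound beyond $\minf$. The best upper bound that we can extract from earlier work is $\min\{\mone,\mMT\}$, valid w.h.p. For the first term, run an optimal one-stage design, check by exhaustive search that the results have only one explanation, and otherwise test everybody. Theorem~\ref{thm_upper} is strictly better for $\ln2/(1+\ln2)<\theta<2/3$. McMorrow and Scarlett \cite{MS} proved that $\min\{\mone,\mMT\}$ is also the threshold for finding, in one stage, a list of $k^{1+o(1)}$ individuals that contains all infected ones. Our first stage gets below this barrier because its list may miss infected individuals, as long as their number is certified.

We use several known ideas. The division of the second stage into individual tests on a short list and pooled tests on the rest comes from \cite{HL,Scarlett}. Testing blocks of the population separately is a standard device, see e.g.\ \cite{GGJZ}. Within a block we use the non-adaptive splitting design of Cheraghchi and Nakos \cite{CN} and of Price and Scarlett \cite{PS}, whose constants were optimised by Wang, Gabrys and Guruswami \cite{WGG} by means of generating functions. Their decoders discard nodes of a tree one at a time, and their test counts stay above $\minf$. We instead track entire candidate sets, which is feasible because a block holds only $O(\ln n)$ infected individuals. Our second stage uses the code of Kautz and Singleton \cite{KS}. In the lower bound, the expected number of disguised individuals is estimated by the correlation argument of \cite{MT} (see also \cite{AldridgeLin}), after the degree truncation of \cite{CGHL}. The quadratic cost of the second stage goes back to a bound of Bassalygo, published in \cite{DR}.

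\section{Proof of Theorem~\ref{thm_upper}}
We allow a slack $0\le u\le n$ throughout this section, although Theorem~\ref{thm_upper} only needs $u=0$. The following proposition provides the certificate.

\begin{proposition}\label{prop_cert}
Let $(1-\theta)\ln2\le\gamma<1-\theta$ and $\eps>0$. In polynomial time one can construct a random design $G^{(1)}$ with at most $(1+\eps)m(\gamma)$ tests, and compute from its results a set $U\subseteq V$ and an integer $d$, such that the following holds.
\begin{enumerate}
\item[(i)] For every realisation of $G^{(1)}$ and every configuration of size at most $k+u$, at most $d$ infected individuals lie outside $U$.
\item[(ii)] For the ground truth $\SIGMA$ we have $\Erw|U|=O(k)$ and $\Erw[d^2]=O\big((1+u^2+n^{2(\theta-\gamma)})\ln^4n\big)$.
\end{enumerate}
\end{proposition}

\subsection*{Stage 1: computing a certificate}
Fix a small $\delta>0$, and put $\lambda=1-\delta$ and $C=12/\delta^2$. Let $\rho=\gamma/((1-\theta)\ln2)$, so that $1\le\rho<1/\ln2$. Choose integers $g\ge1$ and $q\ge2$ with
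\begin{equation}\label{eq_gq}
\rho<\frac{\lambda g}{\ln q}<\min\Big\{(1+\delta)\rho,\frac1{\ln2}\Big\}.
\end{equation}
This is possible because the numbers $g/\ln q$ are dense in $(0,\infty)$. In particular,
\begin{equation}\label{eq_sandwich}
2^{\lambda g}<q<e^{\lambda g}.
\end{equation}
Let $H$ be the largest integer with $q^H\le n/(k\sqrt{\ln n})$, and set
$$R=\Big\lceil\frac{Cn\ln n}{kq^H}\Big\rceil,\qquad L=\lceil(1+\delta)C\ln n\rceil,\qquad w=\Big\lceil\frac L{\ln2}\Big\rceil,\qquad g'=\lceil\delta\ln n\rceil.$$
Then $H\ln q\sim(1-\theta)\ln n$, $R=\Theta(\ln^{3/2}n)$ and $Rq^Hk/n\sim C\ln n$.

Split $V$ into $N=\lfloor n/(Rq^H)\rfloor\sim k/(C\ln n)$ \emph{blocks} $B_1,\dots,B_N$ of size $Rq^H$ and a smaller remainder $B_0$. The remainder is not tested in the first stage. Arrange the members of each block as the leaves of $R$ complete $q$-ary trees, with the roots on level $0$ and the leaves on level $H$. A node counts as one of its own ancestors.

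A \emph{round} on level $s$ of a block is given by a uniformly random map $h$ from the nodes on that level to $\{1,\dots,w\}$. It consists of $w$ tests, and the $i$th test contains the individuals whose ancestor on level $s$ is mapped to $i$. The maps of all rounds in all blocks are independent. For every block, $G^{(1)}$ comprises
\begin{itemize}
\item one test for each of the $R$ trees, containing all of its leaves,
\item $g$ \emph{regular} rounds on each of the levels $1,\dots,H$, and
\item $g'$ \emph{extra} rounds on level $H$.
\end{itemize}
By \eqref{eq_gq}, if $\delta$ is small enough, the number of tests is
\begin{equation}\label{eq_count}
N\big(R+w(gH+g')\big)\le(1+\delta+o(1))\frac{k\ln n}{\ln2}\Big(\frac{(1+\delta)\gamma}{\lambda\ln2}+\delta\Big)\le(1+\eps)m(\gamma).
\end{equation}

Consider a block whose set of infected individuals is $S$. For a set $T$ of nodes on level $t$ and $s\le t$, let $T_s$ be the set of their ancestors on level $s$. The results of the block reveal precisely $S_0$ and, for each round $h$ on each level $s$, the set $h(S_s)$. We call $T$ \emph{compatible} if $T_0=S_0$ and $h(T_s)=h(S_s)$ for all regular rounds on the levels $1\le s\le t$. A set $T$ of leaves is \emph{consistent} if it is compatible and $h(T)=h(S)$ for all extra rounds. Thus, the consistent sets are those that yield the same results as $S$. Both properties can be checked from the results.

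Let $\ell_j^*$ be the least size of a consistent set in $B_j$, and let $U_j$ be the union of all consistent sets of that size. The first stage of \CERT\ computes these as follows, where $K'$ is the constant from Corollary~\ref{cor_block} below.

\medskip
\begin{algorithm}[H]
Conduct the tests of $G^{(1)}$\;
For each block $B_j$ and $c=0,1,\dots,L$, list the compatible sets of size at most $c$ on the levels $0,1,\dots,H$ in turn. Leave the block at the first $c$ for which the last list contains a consistent set, and read off $\ell_j^*=c$ and $U_j$\;
If a list exceeds $n^{K'+4}$ entries, or a block has no consistent set of size at most $L$, abort step 2 and set $U=V$ and $d=0$\;
Otherwise set $U=U_1\cup\dots\cup U_N$ and $d=(L+1)\big(k+u-\sum_{j=1}^N\ell_j^*\big)$\;
\end{algorithm}
\medskip

\begin{lemma}\label{lem_sound}
These steps take polynomial time, and their output satisfies Proposition~\ref{prop_cert}(i).
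\end{lemma}

\begin{proof}
The only compatible set on level $0$ is $S_0$. If $T$ is compatible on level $t\ge1$ and $|T|\le c$, then $T_{t-1}$ is on the previous list. So each list is found by inspecting, for every entry of the previous list, the at most $2^{qL}=n^{O(1)}$ sets of its children. As the lengths of the lists are capped, the running time is polynomial.

Property (i) is trivial after an abort. Otherwise let $\sigma$ be the configuration, and put $y_0=|\sigma\cap B_0|$ and $y_j=|\sigma\cap B_j|-\ell_j^*$ for $j\ge1$. Since $\sigma\cap B_j$ is consistent, all $y_j$ are non-negative. Their sum is at most $k+u-\sum_j\ell_j^*$. Let $j\ge1$. If $y_j=0$, then $\sigma\cap B_j\subseteq U_j$. If $y_j\ge1$, then $|\sigma\cap B_j|\le L+y_j\le(L+1)y_j$. Hence $|\sigma\setminus U|\le(L+1)\sum_{j\ge0}y_j\le d$.
\end{proof}

For property (ii) we count compatible sets by a first moment argument. We begin with a single round.

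\begin{lemma}\label{lem_round}
Let $A,B$ be sets of size at most $L$, and let $r=|A\setminus B|$ and $b=|B\setminus A|$. For a uniformly random map $h:A\cup B\to\{1,\dots,w\}$ we have
$$\pr[h(A)=h(B)]\le e^{-\lambda b}\,2^{-\lambda\min\{r-b,1\}}.$$
\end{lemma}

\begin{proof}
Let $v=r+b$ and $c=|A\cap B|$. We may assume $v\ge1$. All estimates below are uniform in $A$ and $B$.

\emph{Case 1: $v\le\sqrt L$.} Let $f=|h(A\cap B)|/w$. Then $\Erw f\le1-(1-1/w)^L\le1/2+O(1/L)$, and the bounded differences inequality gives $\pr[f>1/2+L^{-1/8}]\le\exp(-\Omega(L^{3/4}))$. Condition on the restriction of $h$ to $A\cap B$. If $h(A)=h(B)$, then there is a set $J\subseteq A\triangle B$ such that $h(J\cap A)=h(J\cap B)$ and the rest of $A\triangle B$ is mapped into $h(A\cap B)$. Indeed, take for $J$ the elements mapped outside $h(A\cap B)$. For a fixed $J$ the two events are independent. The second has probability $f^{v-|J|}$. The first has probability at most $(v/w)^{|J|/2}$, as we see by exposing the smaller of $J\cap A$ and $J\cap B$ first. The sum over $J$ equals $(f+\sqrt{v/w})^v$. Therefore
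$$\pr[h(A)=h(B)]\le(1/2+o(1))^v+\exp(-\Omega(L^{1/4}))^v\le(1/2+o(1))^v\le2^{-\lambda v}.$$
The claim follows since $v=2b+(r-b)$ and $2\ln2>1$.

\emph{Case 2: $v>\sqrt L$.} Replace the sizes $c,r,b$ by independent Poisson variables with these means. Since $\pr[\mathrm{Po}(j)=j]\ge1/(e\sqrt L)$ for $0\le j\le L$, the original probability is at most $e^3L^{3/2}$ times the new one. In the Poisson model the $w$ values are hit independently. As $c+b\le L\le w\ln2$, a given value lies in $h(A)\setminus h(B)$ with probability
$$e^{-(c+b)/w}(1-e^{-r/w})\ge(1-e^{-r/w})/2.$$
Likewise, it lies in $h(B)\setminus h(A)$ with probability at least $(1-e^{-b/w})/2$. So in the Poisson model the probability of $h(A)=h(B)$ is at most
$$\Big(\frac{e^{-r/w}+e^{-b/w}}2\Big)^w=e^{-v/2}\cosh\Big(\frac{r-b}{2w}\Big)^w\le\exp\Big(-\frac v2+\frac{(r-b)^2}{8w}\Big)\le e^{-\Phi},$$
where $\Phi=v/2-|r-b|/10$ and we used $|r-b|\le w\ln2$. Because $\Phi\ge0.4\sqrt L$, we have $e^3L^{3/2}e^{-\Phi}\le e^{-\lambda(\Phi+1)}$. If $r\ge b$, then $\Phi+1\ge b+\ln2$. If $r<b$, then $\Phi=b-0.6(b-r)\ge b+(r-b)\ln2$. In both cases the claim follows.
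\end{proof}

Next we sum over the ways in which a candidate can deviate from the truth. Let $\mu=e^{-\lambda g}$, and for a set $T$ of nodes on level $t$ let $b(T)=\sum_{s=1}^t|T_s\setminus S_s|$.

\begin{lemma}\label{lem_sum}
There are constants $K>0$ and $0<z_0\le1$ such that whenever $|S|\le L$, $1\le t\le H$ and $0<z\le z_0$,
$$\sum_{T}\mu^{b(T)}z^{|T\triangle S_t|}\le e^{KLz}.$$
Here $T$ ranges over all sets of nodes on level $t$ with $T_0\subseteq S_0$.
\end{lemma}

\begin{proof}
In a complete $q$-ary tree of depth $j$, give a set $A$ of leaves the weight $z^{|A|}\mu^{a}$, where $a$ is the number of nodes that are ancestors of a member of $A$. The total weight $f_j$ of the non-empty sets satisfies
$$f_0=\mu z,\qquad f_{j+1}=\mu\big((1+f_j)^q-1\big).$$
By \eqref{eq_sandwich} we can fix $\nu$ with $\mu q<\nu<1$. Choose $z_0\le 1$ such that $\mu((1+f)^q-1)\le\nu f$ for $0\le f\le z_0$. Then $f_j\le\nu^jz$ by induction.

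Call a node on a level $1\le s\le t$ an \emph{exit} if it is not in $S_s$ but its parent is in $S_{s-1}$. There are at most $qL$ exits on each level, and the subtrees below distinct exits are disjoint. Every member of $T\setminus S_t$ has exactly one exit among its ancestors, and $b(T)$ counts the ancestors of members of $T$ within these subtrees. The sum therefore factorises over the members of $S_t$ and the exits. It is at most
$$(1+z)^{L}\prod_{s=1}^t(1+f_{t-s})^{qL}\le\exp\Big(Lz+\frac{qLz}{1-\nu}\Big).$$
So we may take $K=1+q/(1-\nu)$.
\end{proof}

When infected individuals share an ancestor, a candidate of size $|S|$ has nodes to spare on that level. We measure this effect by $\kappa(S)=\sum_{s=1}^H(|S|-|S_s|)$.

\begin{lemma}\label{lem_collision}
If $S$ is a uniformly random set of $\ell\le L$ leaves of a block, then $\Erw[2^{\lambda g\kappa(S)}]\le\exp(O(\sqrt{\ln n}))$.
\end{lemma}

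\begin{proof}
Draw the members of $S$ one at a time. Let $s_i$ be the number of levels $s\ge1$ on which the $i$th member shares its ancestor with an earlier one. Then $\kappa(S)=\sum_is_i$. Given the earlier members, for $1\le s\le H$ the probability of $s_i\ge s$ is at most $Lq^{H-s}/(Rq^H-L)\le2L/(Rq^s)$. By \eqref{eq_sandwich}, the conditional expectation of $2^{\lambda gs_i}$ is thus at most
$$1+\frac{2L}R\sum_{s\ge1}\Big(\frac{2^{\lambda g}}q\Big)^s=1+O(L/R).$$
Multiplying these bounds gives $\exp(O(L^2/R))=\exp(O(\sqrt{\ln n}))$.
\end{proof}

\begin{corollary}\label{cor_block}
There is a constant $K'>0$ such that the following holds whenever the infected set $S$ of a block $B_j$ is a uniformly random set of $\ell\le L$ leaves.
\begin{enumerate}
\item[(a)] On each level, the expected number of compatible sets of size at most $\ell$ is at most $n^{K'}$.
\item[(b)] $\Erw|U_j\setminus S|\le1$.
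\item[(c)] $\pr[\ell_j^*<\ell]\le n^{-\gamma}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $i\in\{0,1\}$, and let $T$ be a set of at most $\ell-i$ nodes on level $t\ge1$ with $T_0=S_0$. Apply Lemma~\ref{lem_round} to $A=S_s$ and $B=T_s$. Since $r-b=|S_s|-|T_s|$, we have $\min\{r-b,1\}\ge i-(\ell-|S_s|)$. As the rounds are independent,
\begin{equation}\label{eq_compatible}
\pr[T\text{ is compatible}\mid S]\le2^{\lambda g\kappa(S)}\,2^{-\lambda gti}\,\mu^{b(T)}.
\end{equation}
Take $i=0$ and note that $|T\triangle S_t|\le2L$. By Lemma~\ref{lem_sum} with $z=z_0$ and Lemma~\ref{lem_collision}, the expectation in (a) is at most $n^{o(1)}z_0^{-2L}e^{KL}=n^{O(1)}$. This proves (a), the case $t=0$ being trivial.

Now let $T$ be a set of exactly $\ell-i$ leaves. For $A=S$ and $B=T$ we have $r-b=i$ and $|T\triangle S|=2b+i$. So by Lemma~\ref{lem_round} an extra round has $h(T)=h(S)$ with probability at most $e^{-\lambda|T\triangle S|/2}$. Together, the extra rounds contribute a factor $z^{|T\triangle S|}$ to \eqref{eq_compatible}, where $z=e^{-\lambda g'/2}=n^{-\Omega(1)}$. The term $T=S$ of the sum in Lemma~\ref{lem_sum} equals one. Hence the number $Z_i$ of consistent sets $T\ne S$ of size $\ell-i$ satisfies
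$$\Erw Z_i\le n^{o(1)}\,2^{-\lambda gHi}\big(e^{KLz}-1\big)\le n^{-\gamma i-\Omega(1)}.$$
In the last step we used $2^{\lambda gH}\ge n^\gamma$, which follows from \eqref{eq_gq} and $H\ln q\sim(1-\theta)\ln n$.

A consistent set stays consistent when members of $S$ are added to it. Therefore every member of $U_j\setminus S$ lies in a set counted by $Z_0$, and $\Erw|U_j\setminus S|\le L\,\Erw Z_0\le1$. For the same reason $\ell_j^*<\ell$ implies $Z_1\ge1$, which gives (c).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_cert}]
By \eqref{eq_count} and Lemma~\ref{lem_sound}, only (ii) remains. The loads $\ell_j=|\SIGMA\cap B_j|$, $0\le j\le N$, are hypergeometric with mean at most $(C+o(1))\ln n$. By the Chernoff bound each of them exceeds $L$ with probability at most $n^{-\delta^2C/3+o(1)}=n^{-4+o(1)}$. So the event $\mathcal E$ that all loads are at most $L$ has probability at least $1-n^{-2}$.

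Condition on loads that satisfy $\mathcal E$. Then the blocks are independent, and Corollary~\ref{cor_block} applies to each of them. As $\ell_j^*\le\ell_j\le L$, the algorithm only lists sets of size at most $\ell_j$ in $B_j$, and it can only abort because a list is too long. By (a) and Markov's inequality this has probability at most $NHn^{-4}\le n^{-2}$. Together with (b) we obtain, unconditionally,
$$\Erw|U|\le k+N+2n^{-2}\cdot n=O(k).$$

Let $Y$ be the number of blocks with $\ell_j^*<\ell_j$. By (c) and independence, $\Erw[Y^2\mid\mathcal E]\le Nn^{-\gamma}+(Nn^{-\gamma})^2$. On $\mathcal E$ we have $k-\sum_{j\ge1}\ell_j^*\le L(1+Y)$, and thus $0\le d\le(L+1)(u+L+LY)$. Outside $\mathcal E$ we still have $0\le d\le2(L+1)n$, which contributes $O(L^2)$ to $\Erw[d^2]$. Since $L=O(\ln n)$ and $N\le k$, the bound on $\Erw[d^2]$ follows.
\end{proof}

\subsection*{Stage 2a: individual testing for $U$}
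The set $U$ is small enough to be tested one by one.

\medskip
\begin{algorithm}[H]
\setcounter{AlgoLine}{4}
Give every member of $U$ a test of its own, and classify it by the result\;
\end{algorithm}

\subsection*{Stage 2b: a superimposed code for $V\setminus U$}
A design is \emph{$s$-disjunct} on a set $W$ if for all $x\in W$ and all $A\subseteq W\setminus\{x\}$ with $|A|\le s$, some test contains $x$ and misses $A$. We recall the classical construction.

\begin{lemma}[Kautz and Singleton \cite{KS}]\label{lem_KS}
For $W\subseteq V$ and $d\ge0$, a design that is $d$-disjunct on $W$ and consists of $O((d+1)^2\ln^2n)$ subsets of $W$ can be constructed in time polynomial in $n$ and $d$.
\end{lemma}

\begin{proof}
Let $\Lambda=\lceil\log_2n\rceil$ and let $Q$ be a prime with $d\Lambda<Q\le2(d\Lambda+1)$. Assign distinct polynomials $P_x$ over $\mathbb F_Q$ of degree less than $\Lambda$ to the individuals $x\in W$. Form the $Q^2$ tests $\{x\in W:P_x(i)=j\}$ with $i,j\in\mathbb F_Q$. Every individual lies in $Q>d\Lambda$ tests and shares fewer than $\Lambda$ of them with any other individual.
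\end{proof}

\begin{algorithm}[H]
\setcounter{AlgoLine}{5}
Apply the design of Lemma~\ref{lem_KS} to $W=V\setminus U$. Declare a member of $W$ infected if and only if all of its tests in this design are positive\;
\end{algorithm}
\medskip

\begin{corollary}\label{cor_cert}
Let $(1-\theta)\ln2\le\gamma<1-\theta$ and $\eps>0$. Then \CERT\ is a polynomial-time two-stage algorithm that is zero-error with slack $u$ and satisfies
$$m^{(1)}\le(1+\eps)m(\gamma),\qquad\Erw[m^{(2)}]=O\big(k+(u^2+n^{2(\theta-\gamma)})\ln^6n\big).$$
\end{corollary}

\begin{proof}
The tests of steps 5 and 6 depend only on $(U,d)$, so they form a single stage. By Proposition~\ref{prop_cert}(i), at most $d$ members of $W$ are infected. Every healthy member of $W$ therefore lies in a negative test, and the output is always correct. The bounds follow from Proposition~\ref{prop_cert} and Lemma~\ref{lem_KS}.
\end{proof}

For $\theta\ge2/3$ we fall back on the known procedure with a constant number of tests per individual, cf.\ \cite{JAS,MT}. We include its short analysis.

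\begin{lemma}\label{lem_conservative}
For every $\gamma>0$ there is a polynomial-time two-stage algorithm that is correct on all configurations and has $m^{(1)}\sim m(\gamma)$ and $\Erw[m^{(2)}]\le k+n^{1-\gamma}$.
\end{lemma}

\begin{proof}
Let $w'=\lceil k/\ln2\rceil+1$. In each of $\lceil\gamma\log_2n\rceil$ independent repetitions, put every individual independently into a uniformly random one of $w'$ new tests. The second stage separately tests everybody who appears in no negative test. In each repetition the test of a healthy individual is negative with probability $(1-1/w')^k\ge e^{-k/(w'-1)}\ge1/2$. So this individual is retested with probability at most $n^{-\gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_upper}]
If $\theta\ge2/3$, apply Lemma~\ref{lem_conservative} with $\gamma=1-\theta$. If $\theta<2/3$, then $\mzero=m(\gamma_0)$ with $\gamma_0=\max\{(1-\theta)\ln2,\theta/2\}<1-\theta$. Choose $\gamma\in(\gamma_0,1-\theta)$ and $\eps'>0$ with $(1+\eps')\gamma\le(1+\eps)\gamma_0$. Since $2(\theta-\gamma)<\theta$, Corollary~\ref{cor_cert} with $\gamma$, $\eps'$ and $u=0$ yields $m^{(1)}\le(1+\eps)\mzero$ and $\Erw[m^{(2)}]=O(k)$. The last assertion follows from $k=o(\mzero)$ and Markov's inequality.
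\end{proof}

\section{Proof of Theorem~\ref{thm_lower}}
For a design $G$ and $X\subseteq V$, let $V_{0+}(G,X)$ be the set of individuals outside $X$ all of whose tests meet $X$. These are the disguised healthy individuals. We first show that every small design leaves many of them w.h.p. We use Harris' inequality, which says that increasing events in a product space are positively correlated, and the Efron--Stein inequality in the following form \cite[Section~3.1]{BLM}. If $Z$ is a function of finitely many independent variables and each $Z_y$ is a function of all but the $y$th of them, then $\operatorname{Var}Z\le\sum_y\Erw[(Z-Z_y)^2]$.

\begin{lemma}\label{lem_disguised}
Let $0<\gamma<\min\{\theta,1-\theta\}$ and $\eta>0$. Let $X$ contain each individual independently with probability $p=(1-2/\ln n)k/n$. Then, uniformly over all designs $G$ with at most $m(\gamma)$ tests, $|V_{0+}(G,X)|\ge n^{1-\gamma-\eta}$ w.h.p.
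\end{lemma}

\begin{proof}
Put $\Gamma=(n/k)\ln^2n$ and $\Delta=\ln^4n$. Call a test \emph{small} if it has at most $\Gamma$ members. With probability at least $1-m(\gamma)e^{-p\Gamma}=1-o(1)$, all other tests meet $X$. Let $W$ be the set of individuals that lie in at most $\Delta$ small tests. By double counting, $n-|W|\le m(\gamma)\Gamma/\Delta=o(n)$. Let $Z$ be the number of $x\in W$ all of whose small tests meet $X\cap W$. As $|X|\le k$ w.h.p., we have
\begin{equation}\label{eq_Z}
|V_{0+}(G,X)|\ge Z-k\qquad\text{w.h.p.}
\end{equation}

For a small test $a$ let $n_a=|a\cap W|$. By Harris' inequality, $x\in W$ is counted by $Z$ with probability at least $\prod_{a\ni x}(1-e^{-pn_a})$, the product being over small tests. For $0<y<1$ we have $\ln y\cdot\ln(1-y)\le\ln^22$. Indeed, the left side is symmetric about $1/2$, and its derivative has the sign of $(1-y)\ln(1-y)-y\ln y$, which is concave on $[0,1/2]$ and vanishes at both ends. Taking $y=e^{-pn_a}$ gives $n_a\ln(1-e^{-pn_a})\ge-p^{-1}\ln^22$. Since $p|W|\sim n^\theta$, the inequality of the arithmetic and geometric means yields
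$$\Erw Z\ge|W|\exp\Big(\frac1{|W|}\sum_{a\text{ small},\,n_a\ge1}n_a\ln(1-e^{-pn_a})\Big)\ge|W|\exp\Big(-\frac{m(\gamma)\ln^22}{p|W|}\Big)=n^{1-\gamma+o(1)}.$$

For $y\in W$ let $Z_y$ be the value of $Z$ when $X$ is replaced by $X\setminus\{y\}$. If $x$ is counted by $Z$ but not by $Z_y$, then $y$ is the only member of $X\cap W$ in some small test of $x$. For a given $y$ there are at most $\Delta\Gamma$ such $x$, and for a given $x$ there are at most $\Delta$ such $y$. Hence $0\le Z-Z_y\le\Delta\Gamma$ and $\sum_y(Z-Z_y)\le\Delta Z$. By the Efron--Stein inequality and $\gamma<\theta$,
$$\operatorname{Var}Z\le\Delta^2\Gamma\,\Erw Z=n^{1-\theta+o(1)}\,\Erw Z=o\big((\Erw Z)^2\big).$$
So $Z\ge\Erw Z/2$ w.h.p. Because $1-\gamma>\theta$, the lemma follows from \eqref{eq_Z}.
\end{proof}

The next lemma says what it costs to resolve disguised individuals with certainty. Part (a) is Bassalygo's bound \cite{DR}, and part (b) is a variant of the known passage from separable to disjunct designs \cite{CH}. We give both proofs for completeness.

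\begin{lemma}\label{lem_code}
Let $G$ be a design with $m$ tests.
\begin{enumerate}
\item[(a)] If $G$ is $s$-disjunct on $W$, then $m\ge\min\{|W|,\binom{s+2}2\}$.
\item[(b)] If $1\le d\le|D|/2$ and distinct subsets of $D$ of size $d$ yield distinct results under $G$, then $m\ge\min\{|D|/2,d^2/8\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use induction on $s$, the case $s=0$ being clear. Suppose that every $x\in W$ lies in at most $s$ tests. Then every $x\in W$ has a test with no other member of $W$, since otherwise at most $s$ others would meet all its tests. So $m\ge|W|$. If some $x\in W$ lies in at least $s+1$ tests, deleting these tests leaves a design that is $(s-1)$-disjunct on $W\setminus\{x\}$. Then $m\ge s+1+\min\{|W|-1,\binom{s+1}2\}$, which suffices.

(b) Let $s=\lfloor(d-1)/2\rfloor$, so that $\binom{s+2}2\ge d^2/8$. By (a) it is enough to find a set of size at least $|D|/2$ on which $G$ is $s$-disjunct. If $D$ is not such a set, there are $x\in D$ and $A\subseteq D\setminus\{x\}$ with $|A|\le s$ such that $A$ meets all tests of $x$. The set $D'=D\setminus(A\cup\{x\})$ has size at least $|D|-d\ge|D|/2$. If $D'$ fails as well, there are $y\in D'$ and $B\subseteq D'\setminus\{y\}$ with $|B|\le s$ such that $B$ meets all tests of $y$. Extend $A\cup B$ to a set $F\subseteq D\setminus\{x,y\}$ of size $d-1$. Then $F\cup\{x\}$ and $F\cup\{y\}$ yield the same results, a contradiction.
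\end{proof}

\begin{proposition}\label{prop_lower}
Let $0<\gamma<\min\{\theta,1-\theta\}$ and $\eta>0$.
\begin{enumerate}
\item[(i)] For every zero-error two-stage algorithm, w.h.p.\ $m^{(1)}>m(\gamma)$ or $m^{(2)}\ge n^{\beta(\gamma)-\eta}$.
\item[(ii)] If the algorithm is zero-error with slack $u\ge1$, then w.h.p.\ $m^{(1)}>m(\gamma)$ or $m^{(2)}\ge\min\{u^2/2,n^{1-\gamma-\eta}\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume $\eta<\theta-\gamma$. Our estimates will be uniform in the algorithm. So we may fix its random choices and assume that $G^{(1)}$ has at most $m(\gamma)$ tests.

We generate $\SIGMA$ in two steps. First draw $X$ as in Lemma~\ref{lem_disguised}. If $|X|\le k$, let $\SIGMA=X\cup X'$ for a uniformly random set $X'\subseteq V\setminus X$ of size $k-|X|$. Otherwise draw $\SIGMA$ afresh. By symmetry, $\SIGMA$ has the correct distribution. Let $D=V_{0+}(G^{(1)},X)$. By Chebyshev's inequality and Lemma~\ref{lem_disguised}, w.h.p.
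$$|X|\le k-k/\ln n\qquad\text{and}\qquad|D|\ge n^{1-\gamma-\eta/4}.$$
Given such an $X$, the number $d=|\SIGMA\cap D|=|X'\cap D|$ is hypergeometric. Its mean is at least $k|D|/(n\ln n)$, which tends to infinity, and at most $k|D|/(n-k)=o(|D|)$. Its variance is at most its mean. Hence w.h.p.
$$n^{\theta-\gamma-\eta/3}\le d\le|D|/2.$$

Every test of $G^{(1)}$ that meets $D$ also meets $X\subseteq\SIGMA\setminus D$. So all the configurations $(\SIGMA\setminus D)\cup J$ with $J\subseteq D$ yield the same first-stage results as $\SIGMA$, and they lead to the same design $G^{(2)}$. Those with $|J|=d$ have size $k$. As the algorithm is zero-error, they must yield distinct results under $G^{(2)}$, and then so do the sets $J$ themselves. Lemma~\ref{lem_code}(b) gives $m^{(2)}\ge\min\{|D|/2,d^2/8\}\ge n^{\beta(\gamma)-\eta}$. This proves (i).

With slack $u$, the design $G^{(2)}$ must also distinguish the configurations $\SIGMA\cup J$ with $J\subseteq D\setminus\SIGMA$ and $|J|\le u$. It is therefore $(u-1)$-disjunct on $D\setminus\SIGMA$. This set has size at least $|D|/2$, so (ii) follows from Lemma~\ref{lem_code}(a).
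\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_lower}]
We may assume $\eps<1$. Once the random choices of the algorithm are fixed, distinct configurations of size $k$ yield distinct strings of results. So at most $2^{M+1}$ of them are identified with at most $M$ tests. For $M=(1-\eps)\minf$ this is $o(\binom nk)$, whence $m^{(1)}+m^{(2)}\ge(1-\eps)\minf$ w.h.p.

Now let $\gamma=(1-\eps)\min\{\theta/2,1-\theta\}$. Then $\beta(\gamma)>\theta$, and Proposition~\ref{prop_lower}(i) with $\eta=(\beta(\gamma)-\theta)/2$ shows that $m^{(1)}+m^{(2)}\ge m(\gamma)$ w.h.p. By \eqref{eq_mzero}, the larger of the two bounds is $(1-\eps)\mzero$.
\end{proof}

\section{Proof of Theorems~\ref{thm_tradeoff}, \ref{thm_slack} and~\ref{thm_three}}

\begin{proof}[Proof of Theorem~\ref{thm_tradeoff}]
The lower bound is Proposition~\ref{prop_lower}(i). For the upper bound choose $\gamma'$ with $\max\{(1-\theta)\ln2,\gamma-\eta/4\}<\gamma'<\gamma$, and $\eps>0$ with $(1+\eps)\gamma'\le\gamma$. With these parameters, the algorithms of Corollary~\ref{cor_cert} (for $u=0$) and of Lemma~\ref{lem_conservative} both have $m^{(1)}\le m(\gamma)$. Since $\beta(\gamma)>\theta$, their second stages have expected size at most $n^{2(\theta-\gamma)+\eta}$ and $n^{1-\gamma+\eta}$, respectively. Use the better of the two.
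\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_slack}]
If $\alpha<\theta/2$, then $u^2\ln^6n=o(k)$. So the proof of Theorem~\ref{thm_upper} goes through with this $u$ in Corollary~\ref{cor_cert}, and Theorem~\ref{thm_lower} applies a fortiori.

Now let $\alpha>\theta/2$ and $\theta\ge1/2$. The upper bound is Lemma~\ref{lem_conservative} with $\gamma=1-\theta$. For the lower bound let $0<\eps<1$ and $\gamma=(1-\eps)(1-\theta)$, so that $\gamma<\min\{\theta,1-\theta\}$. For small $\eta$ we have $\min\{u^2/2,n^{1-\gamma-\eta}\}\ge n^{\theta+\Omega(1)}$. Proposition~\ref{prop_lower}(ii) therefore gives $m^{(1)}+m^{(2)}\ge m(\gamma)=(1-\eps)\mMT$ w.h.p.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_three}]
Use the first stage of Proposition~\ref{prop_cert} with $\gamma=(1-\theta)\ln2$, $u=0$ and $\eps/2$ in place of $\eps$. In the second stage test the members of $U$ separately. In addition, in each of $\lceil\log_2n\rceil$ independent repetitions, put every member of $V\setminus U$ independently into a uniformly random one of $2d+1$ new tests. In the third stage separately test those members of $V\setminus U$ that appeared in no negative test. The output is always correct.

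At most $d$ members of $V\setminus U$ are infected, so a healthy member reaches the third stage with probability at most $1/n$. The last two stages thus take $O(\Erw|U|+(1+\Erw d)\ln n)$ tests in expectation. This is $O(k)$, because $\Erw d\le\Erw[d^2]^{1/2}=O((1+n^{\theta-\gamma})\ln^2n)$.
\end{proof}

\section{Concluding Remarks}
We can now say what accounts for the distance between the bounds of \cite{MT} and \cite{HL}. For $\theta\le\theta_0$, either knowing $k$ or tolerating a small error probability is enough to get from $\mMT$ down to $\minf$. For $\theta\ge2/3$, knowing $k$ is worth nothing to first order, and the entire gain of \ASPIV\ is owed to its being allowed to err. In between, knowing $k$ recovers a part of the gain. In particular, the equivalence of a fixed $k$ and independent infections, which holds for recovery w.h.p., fails for zero-error two-stage testing whenever $\theta<2/3$.

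The middle phase has a counterpart in one-stage testing. A single stage must leave no infected individual disguised, which takes $m(\theta)$ tests \cite{CGHL}. A zero-error second stage can cope with about $\sqrt k$ disguised infected individuals, and this halves the requirement to $m(\theta/2)$.

Three questions remain open. First, the degree of the running time of \CERT\ is large and grows as $\eps\to0$, so the algorithm is not practical. Can the same certificate be obtained in near-linear time? Second, Theorem~\ref{thm_tradeoff} does not cover first stages with fewer than $\minf$ tests. Third, Theorem~\ref{thm_slack} leaves open the critical case $\alpha=\theta/2$, as well as the case $\alpha>\theta/2$ with $\theta<1/2$.

\begin{thebibliography}{99}

\bibitem{AldridgeLin} M.~Aldridge: Individual testing is optimal for nonadaptive group testing in the linear regime. IEEE Transactions on Information Theory \textbf{65} (2019) 2058--2061.

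\bibitem{AldridgeTwo} M.~Aldridge: Conservative two-stage group testing in the linear regime. arXiv:2005.06617.

\bibitem{AJS} M.~Aldridge, O.~Johnson, J.~Scarlett: Group testing: an information theory perspective. arXiv:1902.06002.

\bibitem{BL} T.~Berger, V.~Levenshtein: Asymptotic efficiency of two-stage disjunctive testing. IEEE Transactions on Information Theory \textbf{48} (2002) 1741--1749.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, P.~Massart: Concentration inequalities. Oxford University Press (2013).

\bibitem{CH} H.-B.~Chen, F.~Hwang: Exploring the missing link among $d$-separable, $\bar d$-separable and $d$-disjunct matrices. Discrete Applied Mathematics \textbf{155} (2007) 662--664.

\bibitem{CN} M.~Cheraghchi, V.~Nakos: Combinatorial group testing and sparse recovery schemes with near-optimal decoding time. Proc.\ 61st FOCS (2020) 1203--1213.

\bibitem{CGHL} A.~Coja-Oghlan, O.~Gebhard, M.~Hahn-Klimroth, P.~Loick: Optimal group testing. Combinatorics, Probability and Computing \textbf{30} (2021) 811--848.

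\bibitem{DM} P.~Damaschke, A.~S.~Muhammad: Randomized group testing both query-optimal and minimal adaptive. Proc.\ SOFSEM (2012) 214--225.

\bibitem{Dorfman} R.~Dorfman: The detection of defective members of large populations. Annals of Mathematical Statistics \textbf{14} (1943) 436--440.

\bibitem{DR} A.~D'yachkov, V.~Rykov: Bounds on the length of disjunctive codes. Problemy Peredachi Informatsii \textbf{18} (1982) 7--13.

\bibitem{GGJZ} V.~Gandikota, E.~Grigorescu, S.~Jaggi, S.~Zhou: Nearly optimal sparse group testing. arXiv:1708.03429.

\bibitem{HL} M.~Hahn-Klimroth, P.~Loick: Optimal adaptive group testing. arXiv:1911.06647.

\bibitem{JAS} O.~Johnson, M.~Aldridge, J.~Scarlett: Performance of group testing algorithms with near-constant tests per item. IEEE Transactions on Information Theory \textbf{65} (2019) 707--723.

\bibitem{KS} W.~Kautz, R.~Singleton: Nonrandom binary superimposed codes. IEEE Transactions on Information Theory \textbf{10} (1964) 363--377.

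\bibitem{MS} D.~McMorrow, J.~Scarlett: Optimal non-adaptive group testing with one-sided error guarantees. arXiv:2506.10374.

\bibitem{MT} M.~M\'ezard, C.~Toninelli: Group testing with random pools: optimal two-stage algorithms. IEEE Transactions on Information Theory \textbf{57} (2011) 1736--1745.

\bibitem{PS} E.~Price, J.~Scarlett: A fast binary splitting approach to non-adaptive group testing. Proc.\ APPROX/RANDOM (2020) 13:1--13:20.

\bibitem{Scarlett} J.~Scarlett: Noisy adaptive group testing: bounds and algorithms. arXiv:1803.05099.

\bibitem{WGG} H.-P.~Wang, R.~Gabrys, V.~Guruswami: Quickly-decodable group testing with fewer tests: Price--Scarlett and Cheraghchi--Nakos's nonadaptive splitting with explicit scalars. arXiv:2405.16370.

\end{thebibliography}

\end{document}
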